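# Information thresholds for edge recovery in non-parametric additive auto-regressive network models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that we observe one trajectory $(X_t)_{t=0}^T$ of a network of $d$ nodes, each following a generalized linear model that is additive in the previous state. When can a given edge be found? Existing guarantees involve mixing coefficients or worst-case curvature constants that can be exponential in the in-degree. We show that the answer is governed by the information that the edge has carried along the observed path.

For Bernoulli networks of $\ell_1$ width $R$, a polynomial-time procedure reports no false edge and finds every edge that has carried $CR^2\log(dT)$ nats. It needs no stationarity, mixing, restricted eigenvalue or curvature condition, and the threshold is optimal. For in-degree $s$ and $T$ polynomial in $d$, the optimal threshold has order $s\log d$, and polynomial time achieves $s^2\log d$. The exponent $2$ cannot be lowered unless a conjecture on sparse PCA fails. Poisson networks with non-parametric edges cost one more logarithm. In Gaussian networks, every edge is estimated at the univariate minimax rate and detected at the faster univariate testing rate, up to factors polynomial in $R$ and $\log(dT)$.

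## 1 Introduction

Auto-regressive network models are fitted to spike trains, crime counts and financial series mainly in order to learn which nodes influence which. A flexible model for this purpose was introduced by Zhou and Raskutti [1]. Given the past, the coordinates of $X_{t+1}$ are independent, with

$$X_{t+1,j}\sim p(\theta_{t,j}),\qquad \theta_{t,j}=v_j+\sum_{k=1}^d f_{jk}(X_{t,k}). \tag{1}$$

Here $p(\theta)$ is an exponential family with log-partition function $Z$, and the functions $f_{jk}$ lie in a reproducing kernel Hilbert space (RKHS). The model combines the parametric networks of [2, 3] with sparse additive regression [4].

Earlier guarantees depend on properties of the whole network. The prediction bounds of [1] assume stationarity and mixing, and degrade to $T^{-1/2}$ under strong dependence. For binary and count data, the bounds of [1, 2, 3] also depend on the smallest possible value of $Z''$, which can be exponentially small in the in-degree.

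For related dynamics, Ising models can be learned without mixing at a cost exponential in the width [5, 6]. Mixing-free results for Gaussian graphical models appear in [7, 8], and an optimal $\log d$ observation time for Hawkes networks of fixed in-degree appears in [9]. Directed information has been used to learn graphs of stationary processes by searching over parent sets [10].

Exponential costs cannot be avoided in the worst case, since a node may almost never change its state. Worst-case bounds, however, say nothing about the active edges of a network that is slow or saturated elsewhere. We therefore attach to each pair of nodes the quantity

$$\mathcal I_{jk}(g)=\sum_{t=1}^{T-1}Z''(\theta_{t,j})\,\mathrm{Var}\big(g(X_{t,k})\mid X_{t-1}\big),\qquad \mathcal I_{jk}=\mathcal I_{jk}(f_{jk}). \tag{2}$$

Up to constants, $\mathcal I_{jk}$ is the total conditional mutual information that passed from $k$ to $j$ along the observed path. It is a pathwise form of the momentary information transfer of Pompe and Runge [11]. We ask how large it must be before the edge can be found.

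### 1.1 Our contributions

Let $R$ bound $\sum_k\|f_{jk}\|_{\mathcal H}$ for every $j$. Write $L=\log(dT/\delta)$, where $\delta$ is the error probability.

- For Bernoulli networks, we estimate every edge in polynomial time with $\mathcal I_{jk}(\hat f_{jk}-f_{jk})\le CR^2L$, and we return zero on every non-edge. Hence every edge with $\mathcal I_{jk}>CR^2L$ is found. Poisson networks lose a factor $\log T$ (Theorem 1).
- For Gaussian networks with edges of smoothness $\alpha$, the threshold is $T^{1/(4\alpha+1)}$ and the estimation error per time step is $T^{-2\alpha/(2\alpha+1)}$, up to factors polynomial in $R$ and $L$. Both exponents are optimal even for one function and independent data (Theorem 2).
- For every network with one passive node added, information of order $\log(1/\delta)$ is necessary. The factor $R^2$ is necessary even for stationary, finitely dependent Bernoulli networks, so no mixing assumption lowers the threshold (Theorems 3 and 4).
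- For Bernoulli networks of in-degree $s$, the statistical threshold is linear in $s$. The computational threshold is quadratic, conditionally on the hardness of negatively spiked sparse PCA (Theorems 4 and 5).

To our knowledge, these are the first guarantees for model (1) in terms of the information carried by each edge.

The method runs two online forecasters, one for the source and one for the receiver. Each is guaranteed only the slow rate $T^{-1/2}$, but the bias of our statistic is a product of their errors. This principle comes from double machine learning and the generalised covariance measure [12, 13], recently extended to weakly dependent series in [14]. Weighted nuisance fits appear in [15], our weights resemble overlap weights [16] and interaction screening [17], and inference in linear regression under an $\ell_1$ bound is studied in [18]. The additional step here is to use one weight for both forecasters and for the test. A deterministic inequality then bounds the bias by regrets that scale with the total weight rather than with $T$.

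Section 2 collects preliminaries and Section 3 defines the estimator. Section 4 states the results, and Section 5 proves Theorem 1. The other proofs are in the appendix.

## 2 Preliminaries

Throughout, $d,T\ge3$ and $\delta\le1/4$. The positive constants $c,C$ may change from line to line. They are absolute, except that in the Poisson case they may depend on the bound $\bar\theta$ of Assumption 1.

### 2.1 Reproducing kernel Hilbert spaces

Let $\mathcal H$ be a separable RKHS with a measurable kernel satisfying $\mathcal K(x,x)\le1$, and write $\mathcal K_x=\mathcal K(x,\cdot)$. Then $\|g\|_\infty\le\|g\|_{\mathcal H}$.

For real-valued data and a bounded interval $I$, let $|g|_I^2=\langle g,\Sigma_Ig\rangle_{\mathcal H}$ be the variance of $g$ under the uniform law on $I$. The effective dimension is

$$\mathcal N(\lambda)=1+\sup_I\ \mathrm{tr}\big(\Sigma_I(\Sigma_I+\lambda)^{-1}\big).$$

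Suppose that $\mathcal K$ has Mercer eigenvalues $\mu_i$ and eigenfunctions with $|\Phi_i|\le2$. Computing the trace in the basis $\sqrt{\mu_i}\Phi_i$ and using concavity of $u/(u+\lambda)$ gives $\mathcal N(\lambda)\le1+\sum_i\min(1,4\mu_i/\lambda)$.

### 2.2 Martingales and online forecasting

Consider at most $T$ martingale differences $\xi_i$ in a Hilbert space, with $\|\xi_i\|\le B$ and $V=\sum_i\mathbb E[\|\xi_i\|^2\mid\text{past}]$. Pinelis's Bernstein inequality [19], with stopping and a union bound over dyadic values of $V$, gives

$$\Big\|\sum_i\xi_i\Big\|\le C\big(\sqrt{VL}+BL\big) \tag{3}$$

outside an event of probability $e^{-C'L}$. The constant $C'$ can be made arbitrarily large by increasing $C$. In particular, adapted variables $w_i\in[0,B]$ satisfy

$$\sum_iw_i+BL\asymp\sum_i\mathbb E[w_i\mid\text{past}]+BL. \tag{4}$$

Each proof uses (3) and (4) at most $e^{O(L)}$ times. We work on the event, of probability at least $1-\delta$, on which all of these uses hold.

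Our *forecaster* is a self-tuned version of the $p$-norm algorithm [20]. In round $i$ it sees features $z_i\in\mathcal H^d$ with $\max_l\|z_{i,l}\|\le1$. It outputs a number $\hat u_i$ and then receives a *gain* $g_i\in[-G,G]$. Put $p=2\log d$, $\|\Theta\|_p=(\sum_l\|\Theta_l\|^p)^{1/p}$ and $D(\Theta)_l=(\|\Theta_l\|/\|\Theta\|_p)^{p-2}\Theta_l$, with $D(0)=0$. The rule is

$$\Theta_i=\sum_{r\le i}g_rz_r,\qquad Q_i=p\Big(G^2+\sum_{r\le i}g_r^2\Big),\qquad \hat u_i=\frac{R\,\langle D(\Theta_{i-1}),z_i\rangle}{(\|\Theta_{i-1}\|_p^2+Q_{i-1})^{1/2}}.$$

**Lemma 1.** *For all sequences of features and gains, $|\hat u_i|\le2R$. Moreover, for every $n$ and every $u\in\mathcal H^d$ with $\sum_l\|u_l\|\le R$,*

$$\sum_{i\le n}g_i\big(\langle u,z_i\rangle-\hat u_i\big)\le7R\sqrt{Q_n}.$$

## 3 Model and estimator

### 3.1 Additive auto-regressive network model

We observe $X_0,\dots,X_T$ from (1), with $X_0$ arbitrary. As in [1], the offsets $v_j$ are known. The edge set is $\mathcal E=\{(j,k):f_{jk}\text{ is not constant}\}$, and loops are allowed.

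Let $\mathcal G_t$ be generated by $X_0,\dots,X_{t-1}$ and $(X_{t,l})_{l\ne k}$. Under the assumptions below, the $t$-th term of $\mathcal I_{jk}$ is within constant factors of the mutual information of $X_{t,k}$ and $X_{t+1,j}$ under their law given $\mathcal G_t$. To see this, compare the laws of $X_{t+1,j}$ at two independent values $x,x'$ of $X_{t,k}$. The mutual information lies between a multiple of their mean squared Hellinger distance and their mean Kullback–Leibler divergence. Both divergences have order $Z''(\theta_{t,j})(f_{jk}(x)-f_{jk}(x'))^2$, because $Z''$ is bounded and $|Z'''|\le Z''$.

**Definition 1.** A procedure has *threshold $\tau$ at level $\delta$* on a class of networks if, for every network in the class and every initial state, its output $\hat{\mathcal E}$ satisfies

$$\{(j,k):\mathcal I_{jk}>\tau\}\subseteq\hat{\mathcal E}\subseteq\mathcal E$$

with probability at least $1-\delta$.

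### 3.2 Jointly weighted estimator

We describe the estimator for Bernoulli and Poisson data. The Gaussian version is in Appendix A.1. Put $n_0=1$ in the Bernoulli case and $n_0=\lceil\log T\rceil$ in the Poisson case. Fix a pair $(j,k)$ and an integer $1\le n\le n_0$. The target is

$$J=\tfrac14\big(f_{jk}(n)-f_{jk}(n-1)\big)\in[-\tfrac12,\tfrac12].$$

Consider the four cells $(X_{t,k},X_{t+1,j})\in\{n-1,n\}\times\{0,1\}$. Code them by $(\sigma,\eta)\in\{\pm1\}^2$, with $+1$ for the larger value. Define

$$2a_t=\theta_{t-1,k}-\log n,\qquad 2b_t=v_j+\sum_{l\ne k}f_{jl}(X_{t,l})+\frac{f_{jk}(n)+f_{jk}(n-1)}2.$$

On these cells the natural parameter of the receiver is $2b_t+2J\sigma$. Hence the cell probabilities given $\mathcal G_t$ satisfy

$$q_t(\sigma,\eta)\propto\exp\big\{(a_t-\Gamma(b_t,J))\sigma+b_t\eta+J\sigma\eta\big\}, \tag{5}$$

where $\Gamma(b,J)=\frac12[Z(2b+2J)-Z(2b-2J)]-J$. In the Poisson case we replace $b$ by $\min(b,\bar\theta/2)$ in the definition of $\Gamma$, which does not affect (5). In both cases $\Gamma$ is then bounded and Lipschitz on $\mathbb R\times[-\frac12,\frac12]$.

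For each candidate $J_0\in\{i/(2T):i\in\mathbb Z,\ |i|\le T\}$, make two *runs*, one over the even and one over the odd times $1\le t\le T-1$. A run uses two fresh forecasters with $G=1$ and repeats the following steps.

1. The source forecaster sees $(\mathcal K_{X_{t-1,l}})_l$ and outputs $\hat u_t$. Put $2\hat a_t=v_k-\log n+\hat u_t$.
2. The receiver forecaster sees $\mathcal K_{X_{t,l}}$ in each position $l\neq k$, and $(\mathcal K_n+\mathcal K_{n-1})/2$ in position $k$. It outputs $\hat u_t'$. Put $2\hat b_t=v_j+\hat u_t'$.
3. Let $\omega_t$ be the probability vector on $\{\pm1\}^2$ with
$$\omega_t(\sigma,\eta)\propto\exp\big\{-(\hat a_t-\Gamma(\hat b_t,J_0))\sigma-\hat b_t\eta-J_0\sigma\eta\big\}. \tag{6}$$
If the observation falls in a cell $(\sigma_t,\eta_t)$, put $w_t=\omega_t(\sigma_t,\eta_t)$. Otherwise put $w_t=0$.
4. Give the gain $w_t\sigma_t$ to the source forecaster and $w_t\eta_t$ to the receiver forecaster.

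*Retain* $J_0$ if both runs satisfy

$$\Big|\sum_tw_t\sigma_t\eta_t\Big|\le C_1R\sqrt{L\Big(L+\sum_tw_t\Big)}, \tag{7}$$

where $C_1$ is a sufficiently large constant. Let $\hat J_n$ be a retained value of smallest modulus. Set $\hat J_n=0$ if no value is retained or if $n>n_0$. Finally put

$$\hat f_{jk}(x)=4\sum_{1\le n\le x}\hat J_n,\qquad \hat{\mathcal E}=\{(j,k):\hat f_{jk}\not\equiv0\}.$$

There are $O(d^2Tn_0)$ runs. Each takes $O(dT^2)$ kernel evaluations and elementary operations.

## 4 Main results

### 4.1 Assumptions

**Assumption 1 (Family).** The family $p(\theta)$ is Bernoulli, Poisson, or Gaussian with unit variance. In the Poisson case, $v_j+\sum_kf_{jk}(x_k)\le\bar\theta$ for all $j$ and all states $x$.

**Assumption 2 (Width).** For all $j$ and $k$, $\|f_{jk}\|_{\mathcal H}\le1$ and $\sum_l\|f_{jl}\|_{\mathcal H}\le R$, where $R\in[1,d]$ is known.

*Remark.* The unit bound on each function is also assumed in [1], as is an upper bound on Poisson intensities. We say that a network has in-degree $s$ if each row has at most $s$ non-zero functions. Such a network satisfies Assumption 2 with $R=s$. No lower bound on firing rates or on $Z''$ is assumed.

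### 4.2 Main theorems

**Theorem 1.** *Under Assumptions 1 and 2, consider a Bernoulli or Poisson network with any initial state. With probability at least $1-\delta$, we have $\hat{\mathcal E}\subseteq\mathcal E$ and*

$$\max_{j,k}\ \mathcal I_{jk}(\hat f_{jk}-f_{jk})\le Cn_0R^2L.$$

*In particular, the estimator has threshold $Cn_0R^2L$ at level $\delta$.*

**Theorem 2.** *Under Assumptions 1 and 2, consider a Gaussian network with any initial state, and put $P=(R+\sqrt L)^3L^{5/2}$. For every $\lambda>0$, the procedure of Appendix A.1 has threshold*

$$C\big(P\sqrt{\mathcal N(\lambda)}+LT\lambda\big)$$

*at level $\delta$. With probability at least $1-\delta$, its estimates satisfy*

$$\max_{j,k}\ \mathcal I_{jk}(\hat f_{jk}-f_{jk})\le C\big(P\,\mathcal N(\lambda)+LT\lambda\big).$$

- The Gaussian procedure uses polynomially many kernel evaluations, one-dimensional integrals and applications of the known operators $(\Sigma_I+\lambda)^{-1}$. Estimation adds one convex feasibility problem per pair.
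- The loss (2) concerns individual edges. It differs from the prediction loss of [1], which concerns the sum $\sum_kf_{jk}$.

### 4.3 Lower bounds

The first bound shows that (2) is the relevant scale for every network. A *twin* of node $k$ is an added node with the same offset, incoming functions and initial value as $k$, and with no outgoing edges. Adding it does not change the law of the original nodes.

**Theorem 3.** *Take any network satisfying Assumptions 1 and 2, any initial state and any edge $(j,k)$, and add a twin of $k$. Suppose that a procedure satisfies $\mathbb P(\hat{\mathcal E}\subseteq\mathcal E)\ge1-\delta$ on all networks obeying these assumptions. If it reports $(j,k)$ in the enlarged network with probability at least $1/2$, then $\mathbb E\,\mathcal I_{jk}\ge c\log(1/(4\delta))$.*

The next two results concern Bernoulli networks with zero offsets and kernel $(2x-1)(2x'-1)$. Thus $f_{jk}(x)=\beta_{jk}(2x-1)$, with weights $|\beta_{jk}|\le1$.

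**Theorem 4.** *Let $d$ be sufficiently large.*

*(a) If $R^2\log d\le T\le d^{1/3}$, every threshold at level $1/4$ on networks of width $R$ is at least $cR^2\log d$.*

*(b) If $1\le s\le d^{1/3}$ and $T=\lceil s\log d\rceil$, every threshold at level $1/4$ on networks of in-degree $s$ is at least $cs\log d$.*

*(c) For all $s\le d$ and all $T$, an exhaustive search has threshold $CsL$ at level $\delta$ on networks of in-degree $s$.*

*Parts (a) and (b) hold even if the process is known to be stationary and 2-dependent.*

In the range of (a), taking $\delta=1/d$ gives $L\asymp\log d$. So Theorem 1 is optimal up to a constant for Bernoulli networks. For in-degree $s$ it gives $s^2L$, whereas exhaustive search gives $sL$.

To explain this gap, let $\omega\in\mathbb R^n$ be uniform among vectors with $m$ entries $\pm m^{-1/2}$ and all other entries zero. *Negatively spiked sparse PCA* is the problem of distinguishing, with vanishing error probability, independent samples from

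$$N(0,I_n)\qquad\text{and from}\qquad N\Big(0,\ I_n-\frac{2m}{2m+1}\omega\omega^\top\Big).$$

For $m=\lfloor n^\kappa\rfloor$ with $0<\kappa<1/2$, polynomial-time tests are conjectured to need $m^{2-o(1)}$ samples. Low-degree evidence for this conjecture, and reductions to sparse regression, are given in [21, 22].

**Theorem 5.** *Let $\epsilon,\kappa\in(0,1)$. Suppose that a polynomial-time procedure has threshold $s^{2-\epsilon}\log^{O(1)}(dT)$ at level $1/d$ on networks of in-degree $s$, for all $s,d,T$. Then negatively spiked sparse PCA with $m=\lfloor n^\kappa\rfloor$ is solvable in polynomial time from $O(m^{2-\epsilon/2})$ samples.*

### 4.4 Examples

For binary data, put $V_{jk}=\sum_{t=1}^{T-1}Z''(\theta_{t-1,k})Z''(\theta_{t,j})$. This measures the time during which both the source and the receiver were unpredictable. Since $\mathcal I_{jk}(g)=V_{jk}(g(1)-g(0))^2$, Theorem 1 gives the following.

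**Corollary 1.** *In a Bernoulli network, with probability at least $1-\delta$, every log odds ratio $f_{jk}(1)-f_{jk}(0)$ is estimated to within $CR\sqrt{L/V_{jk}}$.*

For example, suppose that the in-degree is $s$, and that $|\theta_{t-1,k}|$ and $|\theta_{t,j}|$ are both $O(1)$ for a fraction $\varrho$ of the observed times. An edge of constant strength is then found once $T\gtrsim s^2L/\varrho$, however saturated or slow the network is otherwise.

**Corollary 2.** *In a Gaussian network, a kernel of rank $\xi$ gives threshold $CP\sqrt\xi$. If instead $|\Phi_i|\le2$ and $\mu_i\le i^{-2\alpha}$ with $\alpha>1/2$, the threshold is $C_\alpha PT^{1/(4\alpha+1)}$, and with probability at least $1-\delta$,*

$$\max_{j,k}\ T^{-1}\mathcal I_{jk}(\hat f_{jk}-f_{jk})\le C_\alpha PT^{-2\alpha/(2\alpha+1)}.$$

The three claims follow from Theorem 2 with $\lambda=T^{-1}$, $T^{-4\alpha/(4\alpha+1)}$ and $T^{-2\alpha/(2\alpha+1)}$, respectively.

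Both exponents are optimal. Take a source without parents, and the trigonometric basis composed with the normal distribution function. This gives univariate regression with independent uniform design, whose minimax testing and estimation rates have these exponents [23, 24]. We do not claim that the factor $P$, or the factor $n_0$ in the Poisson case, is optimal.

## 5 Proof for the main result (Theorem 1)

By (5) and (6), weighting turns the cell probabilities into a law on $\{\pm1\}^2$ whose parameters are the forecasting errors and $J-J_0$. We first prove an inequality for such laws that holds however large the forecasting errors are. We then sum it over time.

### 5.1 Establishing the four-point inequality

**Lemma 2.** *For every $\kappa\ge1$ there are $\Delta_0,B,c_0,c_1>0$ with the following property. Let $x,x',y\in\mathbb R$ and $|\Delta|\le1$ satisfy $|x'-x|\le\kappa(|\Delta|+|\tanh y|)$. Let $\tilde{\mathbb E}$ denote expectation under the law proportional to $e^{x\sigma+y\eta+\Delta\sigma\eta}$.*

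*(i) If $|\Delta|\le\Delta_0$, then*
$$|\tilde{\mathbb E}\sigma\eta-\Delta|\le|\Delta|/2+\tilde{\mathbb E}[x'\sigma+By\eta].$$

*(ii) If $|\Delta|>\Delta_0$, then*
$$\mathrm{sgn}(\Delta)\,\tilde{\mathbb E}\sigma\eta\ge c_0-\tilde{\mathbb E}\big[c_1x'\sigma+|\Delta|^{-1}y\eta\big].$$

*Proof.* (i) Write $\bar x,\bar y,\bar\Delta$ for the hyperbolic tangents of $x,y,\Delta$, and put $N=1+\bar x\bar y\bar\Delta$. The law is proportional to $(1+\bar x\sigma)(1+\bar y\eta)(1+\bar\Delta\sigma\eta)$, so

$$N\tilde{\mathbb E}\sigma=\bar x+\bar\Delta\bar y,\qquad N\tilde{\mathbb E}\eta=\bar y+\bar\Delta\bar x,\qquad N\tilde{\mathbb E}\sigma\eta=\bar\Delta+\bar x\bar y.$$

Put $F=\tilde{\mathbb E}[x'\sigma+By\eta]$. Both $|x\bar y|$ and $|y\bar x|$ are at most $x\bar x+y\bar y$. Hence

$$NF\ge x\bar x+By\bar y-(1+B)|\Delta|(x\bar x+y\bar y)-\kappa(|\Delta|+|\bar y|)(|\bar x|+|\Delta|).$$

By Young's inequality, there is $\kappa'$ depending only on $\kappa$ such that

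$$|\bar x\bar y|+\kappa(|\Delta|+|\bar y|)(|\bar x|+|\Delta|)\le\tfrac12\bar x^2+\kappa'(\bar y^2+\Delta^2).$$

Take $B=\kappa'+1$ and $\Delta_0=1/(4\kappa'+6)$. Since $\bar x^2\le x\bar x$, $\bar y^2\le y\bar y$ and $(1+B)\Delta_0\le\frac12$, we obtain $NF\ge|\bar x\bar y|-\kappa'\Delta^2$. Also $N\ge\frac12$ and $|\bar\Delta/N-\Delta|\le3\Delta^2$. Therefore

$$|\tilde{\mathbb E}\sigma\eta-\Delta|\le F+(2\kappa'+3)\Delta^2\le F+|\Delta|/2.$$

(ii) The marginal law of $\sigma$ is proportional to $e^{x\sigma}\cosh(y+\Delta\sigma)$. Thus $\tilde{\mathbb E}\sigma=\tanh z$ for some $z$ with $|z-x'|\le\kappa_1:=2\kappa+1$. It follows that

$$x'\tilde{\mathbb E}\sigma\ge(|z|-\kappa_1)\tanh|z|. \tag{8}$$

Next, condition on $\sigma$ and use $\max_\sigma|y+\Delta\sigma|\ge|\Delta|$. This gives

$$\mathrm{sgn}(\Delta)\tilde{\mathbb E}\sigma\eta+\frac{y\tilde{\mathbb E}\eta}{|\Delta|}=\frac{\tilde{\mathbb E}[(y+\Delta\sigma)\tanh(y+\Delta\sigma)]}{|\Delta|}\ge\frac{1-\tanh|z|}2\tanh\Delta_0. \tag{9}$$

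If $|z|\le\kappa_1+1$, the right side of (9) is at least a constant $c_2>0$, and that of (8) is at least $-\kappa_1$. Otherwise the right side of (9) is non-negative, and that of (8) is at least $\tanh1$. Adding $c_1=c_2/(2\kappa_1)$ times (8) to (9) proves the claim. ∎

### 5.2 Controlling the forecasting errors

Let $\pi_t(n)=\min_{\sigma,\eta}q_t(\sigma,\eta)$ be the smallest of the four cell probabilities.

**Lemma 3.** *With probability at least $1-\delta$, every run has the following two properties.*

*(a) If $|J-J_0|\le1/T$, then (7) holds.*

*(b) If (7) holds, then $(J-J_0)^2\sum_t\pi_t(n)\le CR^2L$, where the sum is over the times of the run.*

*Proof.* Everything computed at time $t$ is $\mathcal G_{t+2}$-measurable. So we may use the filtration $(\mathcal G_t)$ along the run, including when $j=k$.

Put $m_t=\mathbb E[w_t\mid\mathcal G_t]=\sum_{\sigma,\eta}q_t\omega_t$ and $M=\sum_tm_t$. Since $\omega_t$ is a probability vector,

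$$m_t\ge\pi_t(n), \tag{10}$$

whatever the forecasts are.

For any function $\phi$ of the cell, $\mathbb E[w_t\phi(\sigma_t,\eta_t)\mid\mathcal G_t]=m_t\tilde{\mathbb E}_t\phi$. Here $\tilde{\mathbb E}_t$ is the expectation of Lemma 2 with

$$\Delta=J-J_0,\qquad y_t=b_t-\hat b_t,\qquad x_t'=a_t-\hat a_t,\qquad x_t=x_t'-\Gamma(b_t,J)+\Gamma(\hat b_t,J_0).$$

The hypothesis of that lemma holds with a constant $\kappa$, because $\Gamma$ is bounded and Lipschitz.

Write $\Xi=R\sqrt{L(M+L)}$ and $S=\sum_tw_t\sigma_t\eta_t$. By (4), the right side of (7) has order $C_1\Xi$. Apply Lemma 1 with rows $k$ and $j$ of the network as comparators. Since $w_t^2\le w_t$, it gives

$$\sum_tw_t\sigma_tx_t'\le C\Xi,\qquad\sum_tw_t\eta_ty_t\le C\Xi.$$

The summands are bounded by $CR$, and their conditional second moments are at most $CR^2m_t$. Applying (3) to these two sums and to $S$ yields

$$\sum_tm_t\tilde{\mathbb E}_t[x_t'\sigma]\le C\Xi,\qquad\sum_tm_t\tilde{\mathbb E}_t[y_t\eta]\le C\Xi,\qquad\Big|S-\sum_tm_t\tilde{\mathbb E}_t\sigma\eta\Big|\le C\Xi.$$

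Now multiply the inequalities of Lemma 2 by $m_t$ and sum over $t$. We obtain

$$\begin{aligned}|S-\Delta M|&\le\tfrac12|\Delta|M+C\Xi&&\text{if }|\Delta|\le\Delta_0,\\ \mathrm{sgn}(\Delta)\,S&\ge c_0M-C\Xi&&\text{if }|\Delta|>\Delta_0.\end{aligned} \tag{11}$$

Suppose that $|\Delta|\le1/T$. Either the first line of (11) applies and $|\Delta|M\le1$, or $|S|\le T<1/\Delta_0$. In both cases $|S|\le C\Xi$, which proves (a) for $C_1$ large.

Suppose that (7) holds. Either line of (11) then gives $|\Delta|M\le C\Xi$. Hence $\Delta^2M\le CR^2L$ when $M\ge L$, and the same bound is trivial when $M<L$. Together with (10), this proves (b). ∎

### 5.3 Relating the cell probabilities to the information

We claim that every bounded function $g$ satisfies

$$Z''(\theta_{t,j})\,\mathrm{Var}\big(g(X_{t,k})\mid X_{t-1}\big)\le C\sum_{n\ge1}\pi_t(n)\,g_n^2,\qquad g_n=g(n)-g(n-1). \tag{12}$$

In the Bernoulli case only the term $n=1$ occurs.

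Let $p_x=\mathbb P(X_{t,k}=x\mid X_{t-1})$. Changing $X_{t,k}$ changes $\theta_{t,j}$ by at most $2$. So for any value of the source, each of the outcomes $0$ and $1$ of the receiver has probability at least $cZ''(\theta_{t,j})$. Therefore

$$\pi_t(n)\ge cZ''(\theta_{t,j})\min(p_{n-1},p_n).$$

In the Bernoulli case the variance in (12) equals $p_0p_1g_1^2$, and the claim follows.

In the Poisson case, $\min(p_{n-1},p_n)\ge cp_n$, and $p_x\le p_ne^{\bar\theta(x-n)}/(x-n)!$ for $x\ge n$. By the Cauchy–Schwarz inequality,

$$\mathrm{Var}(g)\le\sum_xp_x\Big(\sum_{n=1}^xg_n\Big)^2\le2\sum_{n\ge1}g_n^2\sum_{x\ge n}2^{x-n}p_x\le C\sum_{n\ge1}p_ng_n^2.$$

This proves (12).

### 5.4 Completing the proof

By Lemma 3(a), some candidate is always retained, and $J_0=0$ is retained whenever $J=0$. Hence $\hat f_{jk}\equiv0$ outside $\mathcal E$.

Let $g=\hat f_{jk}-f_{jk}$. For $n\le n_0$, Lemma 3(b) applied to both parities gives $g_n^2\sum_{t=1}^{T-1}\pi_t(n)\le CR^2L$. In the Poisson case, the terms with $n>n_0$ have $|g_n|\le2$, and a Chernoff bound gives

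$$\sum_{n>n_0}\pi_t(n)\le\sum_{n>n_0}p_n\le Ce^{-n_0}\le C/T.$$

Summing (12) over $t$ now gives $\mathcal I_{jk}(g)\le Cn_0R^2L$. If an edge is not reported, then $g=-f_{jk}$, so $\mathcal I_{jk}\le Cn_0R^2L$. ∎

## Appendix

### A.1 Proof of Theorem 2

We localize the source to short windows, on which its conditional law is nearly uniform whatever the past. On each window we use regularized kernel features, as in [25], and test along a direction learned from half of the data, as in [26].

**The procedure.** Fix $(j,k)$ and write $f=f_{jk}$ and $\mathcal N=\mathcal N(\lambda)$. Put $\bar R=R+\sqrt L$, $\rho=C_0\sqrt L$ and $h=\epsilon/\rho$, where $C_0$ is a large and $\epsilon$ a small absolute constant. The *windows* are the intervals $I=[x-h,x+h]$ with $x\in h\mathbb Z$ and $|x-v_k|\le R+\rho$. There are $O(\bar R\sqrt L)$ of them.

Fix a window and a parity. A *visit* is a time $1\le t\le T-1$ of that parity with $X_{t,k}\in I$. For the $i$-th visit, put

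$$A_i=X_{t,k},\qquad a_i=\theta_{t-1,k},\qquad Y_i=X_{t+1,j}-v_j=m_i(A_i)+\xi_i,$$

where $m_i(y)=f(y)+\sum_{l\ne k}f_{jl}(X_{t,l})$. Let $\mathbb E_a$ refer to the law $N(a,1)$ conditioned on $I$. Run two forecasters over the visits.

- The first sees $(\mathcal K_{X_{t-1,l}})_l$. Let $\hat a_i$ be the projection of $v_k+\hat u_i$ onto $[x-\rho,x+\rho]$. The gain is $(A_i-\mathbb E_{\hat a_i}A)/(2h)$, and $G=1$.
- The second sees $(\mathcal K_{X_{t,l}})_l$. Let $\hat m_i(y)$ be the output it would give if $X_{t,k}$ were $y$. The gain is $Y_i-\hat m_i(A_i)$, and $G=3R+\rho$.

Let $N_I$ be the number of visits and $n=\lfloor N_I/2\rfloor$. Skip the window if $n<\bar R^2L$. Otherwise, for a number $\lambda_n$ specified below, put $\gamma=\bar R\sqrt{nL}$ and

$$\psi(y)=(\Sigma_I+\lambda_n)^{-1/2}\mathcal K_y,\qquad\psi_i=\psi(A_i)-\mathbb E_{\hat a_i}\psi,\qquad\zeta_i=\psi_i\,(Y_i-\mathbb E_{\hat a_i}\hat m_i).$$

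Let $S_1=\sum_{i\le n}\zeta_i$ and $S_2=\sum_{n<i\le2n}\zeta_i$. The constants $C_1,C_2$ below are sufficiently large.

*Detection.* Take $\lambda_n=\lambda+L/n$. Report $(j,k)$ if $\langle S_1,S_2\rangle>C_1\gamma\|S_1\|$ for some window and parity.

*Estimation.* Take $\lambda_n=\lambda+C_2L\mathcal N/n$, and put $Vg=\sum_{i\le n}\psi_i(g(A_i)-\mathbb E_{\hat a_i}g)$. Let $\hat f$ be any element of the unit ball of $\mathcal H$ with $\|S_1-V\hat f\|\le C_1\gamma\sqrt{\mathcal N}$ for all windows and parities that were not skipped. Put $\hat f=0$ if there is none.

**Step 1: truncation.** Outside an event of probability $e^{-C'L}$, all Gaussian innovations have modulus at most $\rho/2$. On this event nothing changes if we also require $|\theta_{t-1,k}-x|\le\rho$ for a visit, and replace $\xi_i$ by $\xi_i1\{|\xi_i|\le\rho\}$. We analyze this version. We apply (3) for each fixed $n\le T$, stopping sums at the last visit, and take a union bound over $n$.

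Conditional expectations are given $\mathcal G_t$ and the fact that $t$ is a visit. Then $A_i$ has the law $\mathbb E_{a_i}$, and $\xi_i$ is centered and independent of $A_i$.

For $a,a'\in[x-\rho,x+\rho]$, the law $\mathbb E_a$ has density $1+O(\epsilon)$ relative to the uniform law on $I$. It has density $1+O(h|a-a'|)$ relative to $\mathbb E_{a'}$. Hence

$$\begin{aligned}\mathrm{Cov}_a(g,g')&=\langle g,\Sigma_Ig'\rangle+O(\epsilon)\,|g|_I|g'|_I,\\ |\mathbb E_ag-\mathbb E_{a'}g|&\le Ch|a-a'|\,|g|_I,\\ \tfrac{d}{da}\mathbb E_aA&=\mathrm{Var}_aA\ge ch^2.\end{aligned} \tag{13}$$

Under the uniform law, $\psi$ has covariance $\Sigma_I(\Sigma_I+\lambda_n)^{-1}$. This operator has norm at most $1$ and trace at most $\mathcal N$. Also $\|\psi\|\le\lambda_n^{-1/2}\le\sqrt{n/L}$.

**Step 2: forecasting errors.** Sums in this step run over $i\le2n$.

By (13), the conditional mean of the first gain, multiplied by $a_i-v_k-\hat u_i$, is at least $ch(a_i-\hat a_i)^2$. Here we use that projection moves the forecast toward $a_i$. Lemma 1 and (3) bound the sum of these products by $CR\sqrt{nL}$. Since $h\sqrt L\le1$,

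$$\sum_ih^2(a_i-\hat a_i)^2\le CR\sqrt n. \tag{14}$$

Let $e_i=m_i-\hat m_i$, so that $|e_i|\le3R$, and put $F=\sum_ie_i(A_i)^2$. Lemma 1 gives

$$F+\sum_i\xi_ie_i(A_i)\le CR\sqrt{L(\bar R^2+F+nL)}.$$

By (3), $|\sum_i\xi_ie_i(A_i)|\le CRL\sqrt n$. Since $n\ge\bar R^2L$, solving for $F$ gives $F\le CRL\sqrt n$. Then (4) gives

$$\sum_i\mathbb E_{a_i}e_i^2\le CRL\sqrt n. \tag{15}$$

**Step 3: decomposition.** Put $q(a)=\mathrm{Cov}_a(\psi,f)\in\mathcal H$. The conditional mean of $\zeta_i$ is

$$q(a_i)+(\mathbb E_{a_i}\psi-\mathbb E_{\hat a_i}\psi)\big(\mathbb E_{\hat a_i}e_i+\mathbb E_{a_i}f-\mathbb E_{\hat a_i}f\big).$$

By (13)–(15) and Cauchy–Schwarz, the norms of the second terms sum to at most $CR\sqrt{nL}\le C\gamma$. So for $r=1,2$, summing over the corresponding block,

$$S_r=\sum_iq(a_i)+B_r+M_r,\qquad\|B_r\|\le C\gamma, \tag{16}$$

where $M_r$ is a sum of martingale differences.

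These differences have norm at most $C\bar R\sqrt{n/L}$. Their conditional second moment is at most $C\bar R^2$ in each direction and $C\bar R^2\mathcal N$ in norm. By (3), for any given unit vector $u$ determined before block $r$,

$$|\langle u,M_r\rangle|\le C\gamma,\qquad\|M_r\|\le C\gamma\sqrt{\mathcal N}. \tag{17}$$

**Step 4: detection.** If $f$ is constant, then $q\equiv0$. Taking $u=S_1/\|S_1\|$ in (17) gives $\langle S_1,S_2\rangle\le C\gamma\|S_1\|$. So no false edge is reported.

Now let $\nu=|f|_I$ and suppose that $\nu^2\ge4\lambda_n$. The vector $q_0=(\Sigma_I+\lambda_n)^{-1/2}\Sigma_If$ satisfies $\nu^2-\lambda_n\le\|q_0\|^2\le\nu^2$. By (13), $\|q(a)-q_0\|=O(\epsilon)\nu$. For small $\epsilon$ we therefore have

$$\langle q(a),q(a')\rangle\ge\nu^2/2,\qquad\|q(a)\|\le2\nu\qquad\text{for all }a,a'\in[x-\rho,x+\rho].$$

Apply (17) to $M_1$ in the directions $q(a)$, with $a$ on a grid of mesh $1/T$. The map $q$ is $C\nu$-Lipschitz, and $\|M_1\|\le CT\gamma$ deterministically, so the bound extends to all $a$. Thus $\langle S_1,q(a)\rangle\ge n\nu^2/2-C\gamma\nu$ for all $a$. Using (16) and (17) again,

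$$\langle S_1,S_2\rangle\ge\tfrac12n^2\nu^2-C\gamma n\nu-C\gamma\|S_1\|,\qquad\|S_1\|\le C(n\nu+\gamma\sqrt{\mathcal N}).$$

If the edge is not reported, it follows that $n^2\nu^2\le C\gamma^2\sqrt{\mathcal N}$. Including the case $\nu^2<4\lambda_n$ and the skipped windows, an unreported edge satisfies

$$N_I|f|_I^2\le C\big(\bar R^2L\sqrt{\mathcal N}+N_I\lambda\big) \tag{18}$$

for every window and parity.

**Step 5: estimation.** Step 3 applies to $Vf$ as it does to $S_1$, with $e_i$ replaced by $0$, and the main term in (16) is the same. Hence $f$ satisfies all the constraints that define $\hat f$.

By (13), the conditional mean of $\psi_i\otimes\psi_i$ is within $O(\epsilon)$ of $\Sigma_I(\Sigma_I+\lambda_n)^{-1}$ in operator norm. By (3) in the Hilbert–Schmidt norm, the sum $W=\sum_{i\le n}\psi_i\otimes\psi_i$ differs from the sum of these conditional means by at most

$$C\big(\sqrt{nL\mathcal N/\lambda_n}+L/\lambda_n\big)\le Cn/\sqrt{C_2}.$$

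So $\|W-n\Sigma_I(\Sigma_I+\lambda_n)^{-1}\|\le n/2$.

Let $g=\hat f-f$ and $u=(\Sigma_I+\lambda_n)^{1/2}g$. Then $Vg=Wu$ and $\|u\|\ge|g|_I$. Since $\|g\|_{\mathcal H}\le2$, we also have $\|u-\Sigma_I(\Sigma_I+\lambda_n)^{-1}u\|\le2\sqrt{\lambda_n}$. Therefore

$$n\big(|g|_I/2-2\sqrt{\lambda_n}\big)\le\|Vg\|\le2C_1\gamma\sqrt{\mathcal N}.$$

For every window and parity, including the skipped ones, we conclude that

$$N_I|\hat f-f|_I^2\le C\big(\bar R^2L\,\mathcal N+N_I\lambda\big). \tag{19}$$

**Step 6: summing over windows.** Let $\|g\|_\infty\le2$ and $|a-v_k|\le R$. Let $\mathbb Q_a=N(a,1)$, with density $\phi_a$. Write $I_r$ for the window centered at $rh$, and $\bar g_r$ for the uniform mean of $g$ on it. We claim that

$$\mathrm{Var}_{\mathbb Q_a}(g)\le\frac CT+\frac C{h^2}\sum_{r:|rh-a|\le\rho}\mathbb Q_a(I_r)\,|g|_{I_r}^2. \tag{20}$$

Adjacent windows share half their length, so $|\bar g_r-\bar g_{r+1}|\le\sqrt2(|g|_{I_r}+|g|_{I_{r+1}})$. Let $r_0h$ be the center nearest to $a$. For $r\ge r_0$, the uniform mean of $(g-\bar g_{r_0})^2$ on $I_r$ is then at most $C(r-r_0+1)\sum_{l=r_0}^r|g|_{I_l}^2$.

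Multiply by $\mathbb Q_a(I_r)$ and sum over $r$. The coefficient of $|g|_{I_l}^2$ is at most

$$\frac Ch\int_{(l-1)h}^\infty(1+|y-a|)\,\phi_a(y)\,dy\le\frac Ch\,\phi_a(lh)\le\frac C{h^2}\,\mathbb Q_a(I_l).$$

The range $r\le r_0$ is symmetric. The density $\phi_a$ is nearly constant on each window in (20), and the mass outside these windows is at most $1/T$. This proves (20).

Apply (20) with $a=\theta_{t-1,k}$ and sum over $t$. By (4), applied to the indicators of visits,

$$\mathcal I_{jk}(g)\le C+CL\sum_{\text{windows, parities}}(N_I+L)\,|g|_I^2$$

simultaneously for all such $g$. There are $O(\bar R\sqrt L)$ terms, and the counts $N_I$ sum to at most $2T$. Substituting (18) and (19) proves the two claims. ∎

### A.2 Proof of Theorem 3

Let $k'$ be the twin and $f=f_{jk}$. Let $\mathbb P$ be the law of the enlarged network. Let $\mathbb P'$ be the law when node $j$ applies $f$ to $k'$ instead of $k$. This second network satisfies the same assumptions and has no edge $(j,k)$.

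The nodes $k$ and $k'$ agree at time $0$. By the chain rule and $|Z'''|\le Z''$,

$$\mathrm{KL}(\mathbb P\|\mathbb P')\le C\sum_{t=1}^{T-1}\mathbb E\Big[Z''\big(\theta_{t,j}-f(X_{t,k})\big)\big(f(X_{t,k})-f(X_{t,k'})\big)^2\Big].$$

Given $X_{t-1}$, the variables $X_{t,k}$ and $X_{t,k'}$ are independent and identically distributed, and they are independent of the argument of $Z''$. So the right side is at most $C\,\mathbb E\,\mathcal I_{jk}$.

The event that $(j,k)$ is reported has probability at least $1/2$ under $\mathbb P$ and at most $\delta$ under $\mathbb P'$. By data processing, $\mathrm{KL}(\mathbb P\|\mathbb P')\ge\frac12\log(1/(4\delta))$. ∎

### A.3 Proof of Theorem 4

We write states as signs $2x-1$.

**Parts (a) and (b).** We imitate an edge by many weak confounders, in the spirit of lower bounds for high-dimensional confidence intervals [27]. Let $\beta=c_0\sqrt{(\log d)/T}$, with $c_0$ a small constant. Take $m=\lceil R\sqrt{T/\log d}\,\rceil$ in (a) and $m=s$ in (b). In both cases $m\le d^{1/3}$ and $m\beta^2\le2c_0^2$. In (a) we also have $m\beta\le R$.

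Use nodes $k$, $j$ and $U_i,U_i'$ for $i\le d'=\lfloor(d-2)/2\rfloor$, leaving any remaining node isolated. Each $U_i$ has no parent. Each $U_i'$ has the single parent $U_i$, with weight $1$. Write $\sigma_t$ and $\eta_t$ for the states of $k$ and $j$.

For a set $S$ of size $m$, define the network $\mathbb P_S$ by giving $k$ the parents $(U_i)_{i\in S}$ and $j$ the parents $(U_i')_{i\in S}$, all with weight $\beta$. It has no edge $(j,k)$. Given $(U_{t-1},U_t')$, the law of $(\sigma_t,\eta_{t+1})$ is

$$q_S(\sigma,\eta)=\tfrac14(1+\sigma\tanh x)(1+\eta\tanh y),\qquad x=\frac\beta2\sum_{i\in S}U_{t-1,i},\quad y=\frac\beta2\sum_{i\in S}U_{t,i}'.$$

In stationarity, symmetry gives $\mathbb Eq_S=q_*:=(1+\gamma\sigma\eta)/4$, where

$$\gamma=\mathbb E[\tanh x\tanh y]=\tfrac14\tanh(\tfrac12)\,m\beta^2+O(m^2\beta^4)\asymp m\beta^2.$$

In the network $\mathbb P_*$, node $k$ has no parent, and $j$ has the single parent $k$ with weight $2\,\mathrm{artanh}\,\gamma\le1$. Then $(\sigma_t,\eta_{t+1})$ has law $q_*$, independently of the other nodes, and $\mathcal I_{jk}\asymp T\gamma^2$ deterministically. This has order $R^2\log d$ in (a) and $s\log d$ in (b).

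Start all the networks in stationarity. The tuples $(U_{t-1},U_t',\sigma_t,\eta_{t+1})$ are then independent and identically distributed. The process is 2-dependent, and the data are a function of $T+3$ tuples. Let $\bar{\mathbb P}$ be the average of $\mathbb P_S$ over a uniform $S$. With $S'$ an independent copy of $S$,

$$1+\chi^2(\bar{\mathbb P}\|\mathbb P_*)\le\mathbb E_{S,S'}\Big(1+\sum_{\sigma,\eta}\frac{\mathrm{Cov}(q_S,q_{S'})}{q_*}\Big)^{T+3}.$$

Given the pairs $(U_i,U_i')$ with $i\in S\cap S'$, the variables $q_S$ and $q_{S'}$ are independent. Changing one pair changes each of them by $O(\beta)$. The Efron–Stein inequality, applied to their conditional means, bounds the covariance by $C\beta^2|S\cap S'|$. Also $q_*\ge1/8$.

The moment generating function of the hypergeometric variable $|S\cap S'|$ is at most that of a $\mathrm{Bin}(m,m/d')$ variable [28]. Hence

$$1+\chi^2\le\mathbb E\,e^{CT\beta^2|S\cap S'|}\le\exp\big(m^2d^{Cc_0^2}/d'\big),$$

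which tends to $1$ when $Cc_0^2\le1/6$.

A procedure of level $1/4$ therefore reports $(j,k)$ under $\mathbb P_*$ with probability at most $1/4+o(1)$. Its threshold must be at least $\mathcal I_{jk}$.

**Part (c).** Fix $(j,k)$ and a parity. A candidate $\vartheta$ is a pair of $s$-sparse rows, one for $k$ and one for $j$, with entries in $[-1,1]\cap(dT)^{-1}\mathbb Z$. There are at most $e^{CsL}$ candidates.

Let $q_t^\vartheta$ be the law that $\vartheta$ assigns to $(X_{t,k},X_{t+1,j})$ given $\mathcal G_t$, and put $\Lambda(\vartheta)=\sum_t\log q_t^\vartheta(X_{t,k},X_{t+1,j})$. Call $\vartheta$ *null* if its entry $\beta_{jk}$ is zero. Report $(j,k)$ if, for either parity,

$$\max_\vartheta\Lambda(\vartheta)-\max_{\vartheta\text{ null}}\Lambda(\vartheta)>C_1sL.$$

Let $\Lambda^*$ be the value at the true rows, and put $H_t(\vartheta)=1-\sum_{\sigma,\eta}(q_tq_t^\vartheta)^{1/2}$. The variable $\exp\{\frac12(\Lambda(\vartheta)-\Lambda^*)+\sum_tH_t(\vartheta)\}$ has mean at most $1$. So with probability at least $1-\delta$, for all pairs, parities and candidates,

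$$\Lambda(\vartheta)\le\Lambda^*-2\sum_tH_t(\vartheta)+CsL.$$

Rounding the true rows toward zero gives a candidate with $\Lambda\ge\Lambda^*-2$. This candidate is null on a non-edge, so no false edge is reported when $C_1$ is large.

A null candidate has log odds ratio $0$, whereas $q_t$ has log odds ratio $2\beta_{jk}$. Some cell therefore has $|\log(q_t/q_t^\vartheta)|\ge|\beta_{jk}|/2$, which gives $H_t(\vartheta)\ge c\pi_t(1)\beta_{jk}^2$. By (12), one of the two parities has statistic at least $c\,\mathcal I_{jk}-CsL$. ∎

### A.4 Proof of Theorem 5

Let $T=\lceil m^{2-\epsilon/2}\rceil$, and let $G_0,\dots,G_T\in\mathbb R^n$ be the samples. Put $\lambda=1/\log n$ and $r=\lceil10\log_2n\rceil$. For each coordinate $i$ we build an array of signs that is close in total variation to a network trajectory. As in [21, 22], we use the fact that a coordinate in the support of the spike is well predicted by the others.

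**Replaying the other coordinates.** For $l\ne i$, clip $\lambda G_{t,l}$ to $[-1,1]$. Approximate the result to within $2^{-r}$ by $\sum_{b=1}^r2^{-b}B_{t,l,b}$, where the $B_{t,l,b}$ are signs.

For each $(l,b)$, create groups $0,\dots,T$ of $r$ nodes each. Every node of group $g$ has all nodes of group $g+1$ (modulo $T+1$) as parents, with weight $1$. Initially every node of group $g$ equals $B_{g,l,b}$.

A node copies a unanimous group incorrectly with probability at most $e^{-r}$. So, up to total variation $O(n^{-5})$, these nodes perform an exact cyclic shift. We write the exact shift into the array. The signs $B_t$ are then in group $1$ at time $t-1$, and in group $0$ at time $t$.

**Generating the source and the receiver.** Draw $\xi_t\sim N(0,1/3)$ and put $G_t^\pm=G_{t,i}\pm\xi_t$.

A standard logistic variable has the law of $\varsigma\xi'$, where $\xi'$ is standard normal and $\varsigma/2$ is independent with the Kolmogorov distribution [29]. This distribution satisfies $\mathbb P(\varsigma\le u)\le Ce^{-c/u^2}$. Consider the random map

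$$x\mapsto\mathrm{sgn}\Big(\lambda x+\xi'\sqrt{(\varsigma^2-2\lambda^2/3)_+}\Big).$$

It sends $N(u,2/3)$ to the Bernoulli law with natural parameter $\lambda u$, up to total variation $Ce^{-c\log^2n}$.

Apply independent copies of this map to $G_t^+$ and $G_t^-$. Use the results as the state $\sigma_t$ of a new node $k$ and the state $\eta_{t+1}$ of a new node $j$, with $\eta_0=1$. The number of nodes is $d=(n-1)r^2(T+1)+2$, which is polynomial in $n$. Run the assumed procedure on this array with $s=mr$.

**The spiked case.** Fix $\omega$ and suppose that $\omega_i\ne0$. The precision matrix is $I_n+2m\omega\omega^\top$. Given the other coordinates, $G_{t,i}$ therefore has law $N(u_t,1/3)$, where

$$u_t=-\tfrac23\sum_{l\ne i}\mathrm{sgn}(\omega_i\omega_l)\,G_{t,l}.$$

So $G_t^+$ and $G_t^-$ are conditionally independent, each with law $N(u_t,2/3)$.

Clipping occurs with probability $O(n^{-5})$. When it does not occur, $\lambda u_t$ is within $m2^{-r}$ of a fixed linear form in at most $mr$ of the signs $B_t$, with coefficients in $[-1,1]$. Hence the array is within total variation $O(n^{-5})$ of a trajectory of a network in which $k$ reads only groups numbered $1$ and $j$ reads only groups numbered $0$. That network has in-degree $s$ and no edge $(j,k)$. So this edge is reported with probability $o(1)$.

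**The unspiked case.** Now $(G_t^+,G_t^-)$ is centered Gaussian with correlation $1/2$, and is independent of the other coordinates.

Let $\phi(x)$ be the mean output of the random map at $x$. The function $\phi$ is odd and non-decreasing, satisfies $\phi(1)\ge c\lambda$, and tends to zero pointwise as $n\to\infty$. Let $\hat\phi_q$ be its Hermite coefficients under the law of $G_t^+$. Then

$$\gamma:=\mathbb E\,\sigma_t\eta_{t+1}=\sum_{q\ge1}2^{-q}\hat\phi_q^2\ge\tfrac12\hat\phi_1^2\ge c\lambda^2,\qquad\text{and}\qquad\gamma\to0.$$

Thus the array is within total variation $O(n^{-5})$ of a trajectory in which $k$ has no parent and $j$ has the single parent $k$, with weight $2\,\mathrm{artanh}\,\gamma$. In that network $\mathcal I_{jk}\ge cT/\log^4n$, which exceeds $s^{2-\epsilon}\log^{O(1)}(dT)$ for large $n$. So the edge is reported for all $i$ with probability at least $1-n/d-o(1)=1-o(1)$.

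Declaring a spike exactly when the edge $(j,k)$ is missing for some $i$ therefore solves the testing problem in polynomial time. ∎

### A.5 Proof of Lemma 1

Hölder's inequality gives $|\langle D(\Theta),z\rangle|\le\|\Theta\|_p\|z\|_p$. Also $\|z_i\|_p\le d^{1/p}<2$, so $|\hat u_i|\le2R$.

The function $\frac12\|\cdot\|_p^2$ has gradient $D$. Its second derivative in direction $z$ is at most

$$(p-1)\|\Theta\|_p^{2-p}\sum_l\|\Theta_l\|^{p-2}\|z_l\|^2\le(p-1)\|z\|_p^2.$$

Hence $\Psi_i=(\|\Theta_i\|_p^2+Q_i)^{1/2}$ satisfies

$$\Psi_i^2\le\Psi_{i-1}^2+2g_i\langle D(\Theta_{i-1}),z_i\rangle+5(Q_i-Q_{i-1}).$$

By concavity of the square root, and since $Q_i\le2Q_{i-1}$,

$$\Psi_i\le\Psi_{i-1}+\frac{g_i\hat u_i}R+\frac{5(Q_i-Q_{i-1})}{2\sqrt{Q_{i-1}}}\le\Psi_{i-1}+\frac{g_i\hat u_i}R+7\big(\sqrt{Q_i}-\sqrt{Q_{i-1}}\big).$$

Summing over $i$ and using $\Psi_0=\sqrt{Q_0}$, we obtain

$$\sum_{i\le n}g_i\langle u,z_i\rangle=\langle u,\Theta_n\rangle\le R\Psi_n\le\sum_{i\le n}g_i\hat u_i+7R\sqrt{Q_n}.\qquad∎$$
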